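# A Square-Root Barrier for Generalized Bayesian Inference in Sparse Dynamic Random Dot Product Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Bayes dynamic adjacency spectral embedding (GB-DASE) combines a least-squares loss with random walk priors that have node-specific variances. One of its aims is to compensate for sparse networks by borrowing strength over time. This work asks how many snapshots it needs when each snapshot has $n$ nodes and bounded expected degrees. The answer is $\sqrt n$, up to logarithmic factors. With fewer snapshots, posterior draws are no more accurate than the zero matrix, whatever the learning rate and even if the true latent positions never move. With more, we determine the window of learning rates that gives consistency. We also compute the limiting error, which is a step function of the learning rate with jumps at $n^{1/2},n^{2/3},n^{3/4},\dots$. At the default learning rate, the posterior has the same first-order error as separate embeddings of the snapshots, however many are observed. Lastly, if the nodes share one variance and the learning rate is slightly reduced, polylogarithmically many snapshots suffice.

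*Keywords:* Dynamic Networks; Eigenvector Localization; Gibbs Posterior; Posterior Consistency; Sparse Random Graphs.

## 1 Introduction

Relational data are often recorded as a time series of $m$ networks on the same $n$ nodes. When the time resolution is fine, a typical node has only a few edges in each snapshot. No single snapshot then determines the edge probabilities, and estimation depends on combining information across time.

In a dynamic random dot product graph (RDPG; Young and Scheinerman, 2007), edge probabilities are inner products of time-varying latent positions. Loyal (2025) proposed GB-DASE, a Gibbs posterior (Bissiri et al., 2016) for these positions. It pairs the loss behind the adjacency spectral embedding (ASE; Sussman et al., 2012) with Gaussian random walk priors, and it gives each node its own half-Cauchy scale. That paper argues, with support from simulations at edge densities between 0.1 and 0.3, that the resulting pooling protects against sparsity.

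Existing theory does not test this argument at bounded degree. The contraction theorem of Loyal (2025) assumes $m=O(\log n)$, and its radius is much larger than the signal in a sparse network. Zhao et al. (2024) obtained near-minimax rates under random walk priors for dense networks and left sparse networks open. Xie and Xu (2020) and Wu and Xie (2022) treat a single network of growing degree. Recent generalized Bayesian methods for networks address changepoints (Wang et al., 2026) and misspecification (Labarthe, 2026). On the frequentist side, Keriven and Vaiter (2022) showed that averaging polylogarithmically many snapshots allows spectral clustering at bounded degree. One might therefore expect a well-tuned GB-DASE to need about as many.

This article shows that it needs about $\sqrt n$. The lower bound holds simultaneously for all learning rates. Reducing the learning rate, the usual remedy for a misspecified likelihood (Grünwald and van Ommen, 2017), therefore cannot remove it. Our second contribution is an exact formula for the limiting error above the barrier. It gives the full consistency region, apart from boundary values, when $m$ and the learning rate are powers of $n$. We then show that the default learning rate gives no first-order gain over the ASE, and that the node-specific variances cause the barrier.

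The starting point is a known fact about one sparse graph: its leading eigenvalues can come from stars around high-degree nodes (Krivelevich and Sudakov, 2003; Benaych-Georges et al., 2019). What is new is the competition between these stars and a temporal prior. Following the stars requires some trajectories to be rough, and the learning rate limits how many can be. The posterior is thus governed by the spectrum of the best induced subgraph of a given size, with the same nodes used at all times.

Section 2 reviews GB-DASE. Section 3 introduces the sparse regime and the intuition behind the results. Section 4 states the theorems, and Section 5 discusses their scope. All proofs are in the supplementary material.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Time averages are denoted by $\operatorname{av}a_t=m^{-1}\sum_{t=1}^m a_t$. Limits are taken as $n\to\infty$, with the latent dimension $d$ and the random walk order $r\ge1$ fixed and $m>r$. We use
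$$a_n\ll b_n\quad\text{to mean}\quad a_n(\log n)^K\le b_n,\qquad K=18r+16 .$$
The exponent $K$ has not been optimized.

### 2.2 Background and Motivation

We observe symmetric adjacency matrices $Y_1,\dots,Y_m$ with zero diagonals. For $i<j$, the entries $Y_{ij,t}$ are independent over pairs and times, with distribution $\operatorname{Bernoulli}(x_{0it}^\top x_{0jt})$. Let $X_{0t}\in\mathbb R^{n\times d}$ have rows $x_{0it}^\top$, and put $P_t=X_{0t}X_{0t}^\top$.

For a learning rate $\lambda>0$, GB-DASE is the distribution
$$\Pi_\lambda(\mathrm dX_{1:m})\propto e^{-\lambda\mathcal L(X_{1:m})}\,\Pi(\mathrm dX_{1:m}),\qquad \mathcal L(X_{1:m})=\sum_{t=1}^m\|Y_t-X_tX_t^\top\|_F^2, \tag{1}$$
where we suppress the conditioning on the data. Under the prior $\Pi$, the nodes are independent and
$$x_{i1},\dots,x_{ir}\overset{\text{iid}}\sim N(0,\sigma_0^2I_d),\qquad \Delta^rx_{it}\mid\sigma_i\overset{\text{iid}}\sim N(0,\sigma_i^2I_d)\ \ (t>r),\qquad \sigma_i\sim C^+(0,1). \tag{2}$$
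Here $\Delta$ is the backward difference operator and $\sigma_0>0$ is fixed. The ASE minimizes $\mathcal L$, which it does separately at each time.

Loyal (2025) gives two default choices of $\lambda$. In the parameterization (1), the first is $1/(4\hat v)$, where $\hat v$ is the sample variance of the edge variables. The second is the *hierarchical posterior*, proportional to
$$\lambda^{a_\lambda+n(n+1)m/4-1}\,e^{-\lambda\{b_\lambda+\mathcal L(X_{1:m})\}}\,\mathrm d\lambda\,\Pi(\mathrm dX_{1:m}) \tag{3}$$
for fixed $a_\lambda,b_\lambda>0$.

## 3 Generalized Bayes for Sparse Dynamic RDPGs

### 3.1 The Sparse Regime

Let $\rho=\rho_n$ be a sparsity factor and $D=n\rho$. We assume throughout that, for constants $c_0,L>0$ and all $i,j,t$, including $i=j$,
$$c_0\rho\le x_{0it}^\top x_{0jt}\le\rho,\qquad \|x_{0it}-x_{0i(t-1)}\|\le \frac{L\sqrt\rho}{m},\qquad c_0\le D=o(\log n). \tag{4}$$
Expected degrees are thus of order $D$, and the trajectories are Lipschitz on their natural scale. Constant trajectories are allowed.

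We measure error by
$$R=\operatorname{av}\|X_tX_t^\top-P_t\|_F^2,\qquad R_0=\operatorname{av}\|P_t\|_F^2\in[c_0^2D^2,\,D^2].$$
The benchmark $R_0$ is the error of the zero matrix. A posterior is *consistent* if, for every $\epsilon>0$, its mass on $\{R>\epsilon R_0\}$ tends to zero in probability.

### 3.2 Stars Compete with the Signal

Let $\theta_{1t}\ge\dots\ge\theta_{dt}\ge0$ be the leading eigenvalues of $P_t$. For $\kappa\ge0$, define
$$\Psi(\kappa)=\operatorname{av}\sum_{h=1}^d(\theta_{ht}^2+\kappa)\,1\{\theta_{ht}^2<\kappa\},\qquad \kappa_n=\frac{\log n}{\log\{(\log n)/D\}}. \tag{5}$$
To first order, $\kappa_n$ is the largest degree in a snapshot.

The following heuristic explains these quantities and is not used in the proofs. A star with $\kappa$ leaves has eigenvalue $\sqrt\kappa$. Spending a latent dimension on it lowers the loss by $\kappa$, whereas the $h$-th signal direction lowers it by $\theta_{ht}^2$. If every weaker signal direction is replaced by such a star, the error is $\Psi(\kappa)$.

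Stars change from one snapshot to the next, so their nodes need rough trajectories. Ignoring logarithms, one rough trajectory costs $m$ units of log prior mass, and the total gain available is $\lambda m$. The posterior can therefore afford about $\lambda$ rough nodes. If $\lambda>m$, it can use a new star at every time. If $\lambda<m$, it must reuse a fixed set of $\lambda$ nodes. Such a set typically contains a star with $k$ leaves when $\lambda(\lambda/n)^k>1$, that is, when $\lambda>n^{k/(k+1)}$. Finally, learning $n$ trajectories requires $\lambda m>n$. The requirements $n/m<\lambda<m$ are compatible only if $m>\sqrt n$.

## 4 Theoretical Guarantees

### 4.1 The Square-Root Barrier

The first theorem shows that both small and large learning rates fail. Its degree condition is equivalent to $D^2=o(\log n/\log\log n)$.

**Theorem 1.** *Suppose that $D^2=o(\kappa_n)$ and $m\le n^{O(1)}$. There are constants $c_1,C_1>0$ such that, for every $\epsilon>0$,*
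$$\sup_{\lambda\le n/(m\kappa_n)}\Pi_\lambda\{R\le(1-\epsilon)R_0\}\to0\qquad\text{and}\qquad\sup_{\lambda\ge C_1m\log n}\Pi_\lambda(R\le c_1\kappa_n)\to0$$
*in probability. In particular, if $m\le\sqrt n/\log n$, then*
$$\sup_{\lambda>0}\Pi_\lambda\{R\le(1-\epsilon)R_0\}\to0\quad\text{in probability.}$$

Because the supremum is taken after the data are observed, the last statement covers every data-driven choice of $\lambda$. It also covers every mixture over $\lambda$, including (3).

### 4.2 The Limiting Error Above the Barrier

The next theorem gives the error between these two ranges. It requires no lower bound on the eigenvalues of $P_t$.

**Theorem 2.** *Fix an integer $k\ge0$ and let $m\le n^{O(1)}$. Suppose that the deterministic sequence $\lambda$ satisfies*
$$n/m\ll\lambda\ll\min\{m,\ n^{(k+1)/(k+2)}\}$$
*and, if $k\ge1$, that $n^{k/(k+1)}\ll\lambda$. Then, for every $\epsilon\in(0,1/2]$,*
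$$\Pi_\lambda\big[\Psi\{(1-\epsilon)k\}-\epsilon\le R\le\Psi\{(1+\epsilon)k\}+\epsilon\big]\to1\quad\text{in probability.}$$

Since $\Psi(0)=0$, the choice $\lambda=\sqrt n/(\log n)^K$ is consistent whenever $\sqrt n(\log n)^{2K}\le m\le n^{O(1)}$. The barrier in Theorem 1 is therefore sharp up to logarithmic factors.

As an example, take $m=n$ independent Erdős–Rényi graphs with $D=1.5$ and $d=1$, so that $R_0=2.25$. Let $\lambda=n^b$, with $b$ not of the form $k/(k+1)$. The error tends to $0$ for $0<b<3/4$, to $5.25$ for $3/4<b<4/5$, to $6.25$ for $4/5<b<5/6$, and so on.

### 4.3 The Default Learning Rate

Both default choices make $\lambda$ at least of order $1/\rho$, which lies beyond every step of Theorem 2. The following result places no upper bound on $m$.

**Theorem 3.** *Let $m\ge\log n$. Let $\hat\Pi$ be either the hierarchical posterior (3), or $\Pi_\lambda$ with a possibly data-dependent $\lambda$ satisfying $1/\lambda=O_P(\rho)$.*

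*(a) With $v_n=\kappa_n+D^2$, for every $\epsilon\in(0,1/2]$,*
$$\hat\Pi\big[\Psi\{(1-\epsilon)\kappa_n\}-\epsilon v_n\le R\le\Psi\{(1+\epsilon)\kappa_n\}+\epsilon v_n\big]\to1\quad\text{in probability.}$$
*The error of the ASE lies in the same interval with probability tending to one.*

*(b) If $D^2=o(\kappa_n)$, the posterior means $\hat P_t$ of $X_tX_t^\top$ satisfy $\operatorname{av}\langle\hat P_t,P_t\rangle=o_P(R_0)$. Hence their error is at least $\{1-o_P(1)\}R_0$.*

The default posterior thus inherits the single-graph transition at $\theta_{ht}^2=\kappa_n$, whose order was identified by Benaych-Georges et al. (2019). At bounded degree, its error is asymptotic to $d\log n/\log\log n$.

Together, the three theorems determine the consistency region.

**Corollary 1.** *Let $D=O(1)$, $m=n^{a+o(1)}$ with $a>0$, and $\lambda=n^{b+o(1)}$. Suppose that $\min_t\theta_{dt}\to\theta$, where $\theta^2$ is not a positive integer, and put $k^*=\lfloor\theta^2\rfloor+1$. Exclude the boundary values $b\in\{1-a,a,1\}\cup\{k/(k+1):k\ge0\}$. Then $\Pi_\lambda$ is consistent if and only if*
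$$1-a<b<\min\Big\{a,\ \frac{k^*}{k^*+1}\Big\}.$$

### 4.4 Sharing the Transition Variance

Node-specific scales let a few trajectories become rough while the others stay smooth. Consider instead the *shared prior*, in which $\sigma_1=\dots=\sigma_n\sim C^+(0,1)$ in (2). A common variance is an older modeling choice (Sewell and Chen, 2015), and its update remains conditionally conjugate.

**Theorem 4.** *Under the shared prior, $\Pi_\lambda$ is consistent if $m\le n^{O(1)}$ and $n/m\ll\lambda\ll n$. Theorem 3 also holds under the shared prior.*

Taking $\lambda=n/(\log n)^K$ shows that $(\log n)^{2K}$ snapshots suffice. At bounded degree, neither change works alone. Tuning $\lambda$ without sharing the variance fails by Theorem 1. Sharing the variance at the default $\lambda$ fails by the last sentence of Theorem 4.

## 5 Discussion

Node-specific variances are meant to make GB-DASE more adaptive. At bounded degree, they raise the number of snapshots it needs from polylogarithmic to about $\sqrt n$, because they allow the posterior to fit short-lived stars.

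Our results concern the Gibbs posterior (1). Algorithm 1 of Loyal (2025) is derived from a slightly different loss: the last line of Equation (11) there has $\|x_{it}\|^2$ where the diagonal of $\mathcal L$ gives $\|x_{it}\|^4$. Theorem 1 holds for that loss as well, as shown in Section B.1. We have not computed its exact limiting error.

The results are asymptotic, and we make no claims about finite samples or MCMC mixing. Failure of the posterior mean is proved only in the setting of Theorem 3(b). The logarithmic factor in the barrier and the case $D\to0$ remain open.

---

# Supplementary Material

## A Preliminary Results

### A.1 Additional Notation

Write $\ell=\log n$, $M_t=X_tX_t^\top$ and $E_t=Y_t-P_t$. Let $\mu_h(\cdot)$ be the $h$-th largest eigenvalue, $\|\cdot\|_*$ the nuclear norm, and $\mathbb E_0$ expectation over the data. Constants $c,C>0$ do not depend on $n$, $m$ or $\lambda$, and $n$ is always sufficiently large. We abbreviate "with probability tending to one" to w.h.p. From (4) and (5),
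$$D=o(\kappa_n),\qquad c\ell/\log\ell\le\kappa_n=o(\ell),\qquad \kappa_n\log(\kappa_n/D)\sim\ell,\qquad \|P_t-P_u\|_F\le2LD|t-u|/m.$$

Define
$$g_t(X)=2\langle Y_t,XX^\top\rangle-\|XX^\top\|_F^2,\qquad G=\operatorname{av}g_t(X_t),\qquad \Phi(\kappa)=\operatorname{av}\sum_{h=1}^d\max(\theta_{ht}^2,\kappa).$$
Since $\mathcal L=\sum_t\|Y_t\|_F^2-mG$, we have $\mathrm d\Pi_\lambda=\mathcal Z_\lambda^{-1}e^{\lambda mG}\mathrm d\Pi$ for a normalizing constant $\mathcal Z_\lambda$.

We use three elementary facts. For symmetric $A$ and $\alpha>0$,
$$\max_{X\in\mathbb R^{n\times d}}\{2\langle A,XX^\top\rangle-\alpha\|XX^\top\|_F^2\}=\alpha^{-1}\sum_{h=1}^d\mu_h(A)_+^2. \tag{S.1}$$
Because $2\langle Y_t,XX^\top\rangle\le2d\|Y_t\|^2+\|XX^\top\|_F^2/2$,
$$\|X\|_F^4\le d\|XX^\top\|_F^2\le4d^2\|Y_t\|^2-2d\,g_t(X). \tag{S.2}$$
With $w=\|X\|_F+\|Z\|_F$,
$$\|XX^\top-ZZ^\top\|_*\le w\|X-Z\|_F,\qquad |g_t(X)-g_t(Z)|\le(2\|Y_t\|+w^2)\,w\,\|X-Z\|_F. \tag{S.3}$$

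If $Y_t$ contains a star with $k\ge1$ leaves, its *star vector* $v$ equals $2^{-1/2}$ at the center, $(2k)^{-1/2}$ at the leaves, and zero elsewhere. Then $\|v\|=1$ and $v^\top Y_tv\ge\sqrt k$.

### A.2 Preliminary Lemmas

**Lemma S.1** (Corollary 1.3 of Benaych-Georges et al., 2019). *Let $A$ be the adjacency matrix of a graph with independent edges, largest edge probability $p_{\max}=n^{-1+o(1)}$, and largest expected degree $\bar D$ with $c\le\bar D=o(\ell)$. For each $\epsilon\in(0,1)$, w.h.p. and uniformly in the edge probabilities,*
$$\|A-\mathbb EA\|\le(1+\epsilon)\{\ell/\log(\ell/\bar D)\}^{1/2}+C(np_{\max})^{1/2}.$$

**Lemma S.2.** *The following hold uniformly in $t$.*

*(a) Fix $\beta\in(0,1)$ and $\nu>0$. With probability at least $1-n^{-\nu}$, all degrees of $Y_t$ are at most $C\ell$, the graph contains a star with $\lceil\beta\kappa_n\rceil$ leaves, and $\mu_d(Y_t)\ge\sqrt{\beta\kappa_n}$.*

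*(b) Let $U_t\in\mathbb R^{n\times d}$ hold orthonormal leading eigenvectors of $P_t$, and put $\zeta_t^*=2\|E_tU_t\|_F+(\|E_t\|-\sqrt{\kappa_n})_+$. Then $\mathbb E_0\zeta_t^{*2}=o(\kappa_n)$. Consequently, $\operatorname{av}\|Y_t\|^2\le4(\kappa_n+D^2)$ w.h.p.*

*Proof.* (a) The degree bound is Chernoff's inequality. Split the nodes into two halves and let $j=\lceil\beta\kappa_n\rceil$. Independently, each node of the first half has at least $j$ neighbors in the second with probability at least $(cD/j)^je^{-CD}=n^{-\beta-o(1)}$. Outside an event of superpolynomially small probability, there are $n^{(1-\beta)/2}$ such nodes. A ball of radius three contains $O(\ell^3)$ nodes, so we can choose $d$ of them at mutual distance at least four. Their star vectors are orthonormal, and no edge joins two of the stars. The compression of $Y_t$ to these vectors is therefore diagonal, with entries at least $\sqrt j$.

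(b) Independence within each row gives $\mathbb E_0\|E_tU_t\|_F^2\le d(D+\rho^2)=o(\kappa_n)$. Lemma S.1 gives $\|E_t\|\le\{1+o_P(1)\}\sqrt{\kappa_n}$. The norm $\|E_t\|$ is a convex $\sqrt2$-Lipschitz function of independent variables in $[0,1]$, so its variance is at most 2 (Boucheron et al., 2013, Theorem 3.17). These facts prove the first claim. The second follows from $\|Y_t\|\le D+\sqrt{\kappa_n}+\zeta_t^*$ and Markov's inequality. ∎

The next lemma converts near-optimality into two-sided bounds on the error. It needs no eigengap.

**Lemma S.3.** *Let $\kappa,\xi,\zeta_t\ge0$, and let $N_t$ be symmetric matrices such that*
$$\mu_h(\alpha P_t+N_t)\le\max(\alpha\theta_{ht},\sqrt\kappa)+\zeta_t\qquad(h\le d,\ \ 1/2\le\alpha\le3/2).$$
*Suppose that $\operatorname{av}\{2\langle P_t+N_t,M_t\rangle-\|M_t\|_F^2\}\ge\Phi(\kappa)-\xi$. Put $\xi'=\xi+C\operatorname{av}\zeta_t(D+\sqrt\kappa+\zeta_t)$. Then, for $\epsilon\in(0,1/2]$,*
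$$\Psi\{(1-\epsilon)\kappa\}-3\xi'/\epsilon\le R\le\Psi\{(1+\epsilon)\kappa\}+3\xi'/\epsilon.$$

*Proof.* Drop the index $t$. By (S.1),
$$\begin{aligned}2\langle P+N,M\rangle-\|M\|_F^2+(1-\alpha)\|M-P\|_F^2&=2\langle\alpha P+N,M\rangle-\alpha\|M\|_F^2+(1-\alpha)\|P\|_F^2\\&\le\sum_h\phi_h(\alpha)+C\zeta(D+\sqrt\kappa+\zeta),\end{aligned}$$
where $\phi_h(\alpha)=\max\{\theta_h^2,\ \kappa/\alpha+(1-\alpha)\theta_h^2\}$. This function is convex, and $\phi_h(1)=\max(\theta_h^2,\kappa)$. The subgradient inequality at $\alpha$ gives
$$\phi_h(\alpha)\le\phi_h(1)+(1-\alpha)(\theta_h^2+\kappa/\alpha^2)\,1\{\theta_h^2<\kappa/\alpha^2\}.$$
Averaging over $t$ yields $(1-\alpha)\{R-\Psi(\kappa/\alpha^2)\}\le\xi'$. Take $\alpha=(1\pm\epsilon)^{-1/2}$, for which $|1-\alpha|\ge\epsilon/3$. ∎

### A.3 Prior Support

In this section, $\Pi$ is the law of $p$ trajectories that follow (2) with one common scale $\sigma$. The case $p=1$ describes a node under GB-DASE, and $p=n$ is the shared prior. Part (b) of the next lemma is the shifted small-ball argument of van der Vaart and van Zanten (2008), also used by Zhao et al. (2024).

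**Lemma S.4.** *Given $z_{it}\in\mathbb R^d$ and $0<\delta\le1/2$, let $\mathcal B=\{\max_{i,t}\|x_{it}-z_{it}\|\le\delta\}$.*

*(a) With $q=(pm)^{-1}\sum_{i,t}\|z_{it}\|^2$,*
$$-\log\Pi(\mathcal B)\le Cp\{m\log(2+q/\delta^2)+mq+\log(1/\delta)\}.$$

*(b) If $z_{it}=0$ for $t\le r$ and $\|\Delta^rz_{it}\|\le am^{-r}$, then $-\log\Pi(\mathcal B)\le Cp\{a^2/\delta^2+\log(m/\delta)\}$.*

*Proof.* (a) Let $v^2=q+\delta^2$. The event $v\le\sigma\le2v$ has probability at least $c\delta/(1+q)$. On $\mathcal B$, we have $\sum\|x_{it}\|^2\le2pmv^2$ and hence $\sum\|\Delta^rx_{it}\|^2\le Cpmv^2$. For such $\sigma$, the conditional density on $\mathcal B$ is at least $e^{-Cpm(1+q)}v^{-p(m-r)d}$. Multiplying by the volume of $\mathcal B$, which is at least $(c\delta)^{pmd}$, proves the bound.

(b) Let $\sigma_*=c\delta m^{1/2-r}$. The event $\sigma_*\le\sigma\le2\sigma_*$ has probability at least $c\sigma_*$. Repeated summation gives
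$$\max_t\|x_{it}\|\le Cm^{r-1}\Big(\max_{t\le r}\|x_{it}\|+\max_t\Big\|\sum_{u=r+1}^t\Delta^rx_{iu}\Big\|\Big).$$
By Doob's inequality, the last maximum is at most $\sigma\sqrt{2dm}$ with probability at least $1/2$. Thus each node has $\max_t\|x_{it}\|\le\delta$ with conditional probability at least $(c\delta m^{1-r})^{rd}/2$. By the Cameron–Martin formula, shifting this symmetric set to $z_i$ multiplies its probability by at least $\exp\{-\sum_t\|\Delta^rz_{it}\|^2/(2\sigma^2)\}\ge e^{-Ca^2/\delta^2}$. ∎

The next lemma shows that roughness relative to a trajectory's own size is unlikely at every value of $\sigma$. Its norms are Euclidean norms over all $p$ nodes and all admissible times.

**Lemma S.5.** *If $0<\eta\le1$ and $m\ge C\eta^{-2r}$, then $\Pi(\|\Delta x\|>\eta\|x\|)\le2\exp(-cpm\eta^{2r})$.*

*Proof.* We first show that, for integers $1\le T\le m/(2r)$,
$$\|\Delta x\|\le C(T^{-1}\|x\|+T^{r-1}\|\Delta^rx\|). \tag{S.4}$$
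It suffices to treat a scalar sequence and $r\ge2$. For $t\le m/2$, let $f$ be the polynomial of degree less than $r$ with $f(u)=x_{t+u}$ for $0\le u<r$. Summation gives $|x_{t+u}-f(u)|\le u^{r-1}\sum_{v=r}^u|\Delta^rx_{t+v}|$. Lagrange interpolation gives $|f(1)-f(0)|\le CT^{-1}\sum_{j=0}^{r-1}|f(jT)|$. Therefore
$$|x_{t+1}-x_t|\le CT^{-1}\sum_{j=0}^{r-1}|x_{t+jT}|+CT^{r-2}\sum_{v=r}^{(r-1)T}|\Delta^rx_{t+v}|.$$
Minkowski's inequality, together with time reversal for $t>m/2$, proves (S.4).

Now condition on $\sigma$. Divide the times after $r$ into stretches of length $N=2T^{2r}$, discarding any remainder. Given the past before a stretch, a scalar coordinate at any time in its second half is Gaussian with variance at least $\sigma^2N/2$. Its absolute value is below $\sigma\sqrt{N/2}/8$ with probability at most $1/8$. By Markov's inequality, the stretch contributes at least $cN^2\sigma^2$ to $\|x\|^2$ with conditional probability at least $3/4$.

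There are at least $pm/(2N)$ pairs of a coordinate and a stretch. Comparison with a binomial variable gives $\|x\|^2\ge cpmN\sigma^2$ except with probability $e^{-cpm/N}$. A chi-squared bound gives $\|\Delta^rx\|^2\le2pdm\sigma^2$ except with probability $e^{-cpm}$. On both events, (S.4) yields $\|\Delta x\|\le C'\|x\|/T$. Take $T=\lceil C'/\eta\rceil$. ∎

## B Proofs of the Main Results

### B.1 Proof of Theorem 1

Put $k=\lceil\kappa_n/2\rceil$. By Lemma S.2, w.h.p. $\operatorname{av}\|Y_t\|^2\le C\kappa_n$ and every snapshot contains a star with $k$ leaves. Fix such data.

*Small learning rates.* Let $\mathcal F=\{R\le(1-\epsilon)R_0\}$ and $\mathcal A=\{\operatorname{av}\|M_t\|_F^2\le4D^2\}$, so that $\mathcal F\subset\mathcal A$. On $\mathcal A$, we have $|G|\le CD\sqrt{\kappa_n}=o(\kappa_n)$. Hence, uniformly in $\lambda\le n/(m\kappa_n)$,
$$\Pi_\lambda(\mathcal F)\le\Pi_\lambda(\mathcal F\mid\mathcal A)\le e^{o(n)}\,\Pi(\mathcal F\mid\mathcal A).$$
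On $\mathcal F$, the overlap $\operatorname{av}\langle P_t,M_t\rangle$ is at least $\epsilon R_0/2$. It equals $\|\sum_iu_i\|^2$ for the arrays $u_i=m^{-1/2}(x_{0it}x_{it}^\top)_{t\le m}$, viewed as Euclidean vectors. On $\mathcal A$,
$$\sum_i\|u_i\|^2\le\rho\operatorname{av}\|X_t\|_F^2\le CD^2/n.$$
The law $\Pi(\cdot\mid\mathcal A)$ is unchanged when the trajectories are multiplied by independent random signs $s_i$. Hoeffding's inequality in Hilbert space (Pinelis, 1994) states that $\mathbb P(\|\sum s_iu_i\|^2\ge y)\le2\exp\{-y/(2\sum\|u_i\|^2)\}$. Thus $\Pi(\mathcal F\mid\mathcal A)\le2e^{-c\epsilon n}$, which proves the first claim.

*Large learning rates.* Choose one star with $k$ leaves at each time, with star vector $v_t$. Let $S$ be the set of nodes in these stars, so $|S|\le m(k+1)$. Let $Z_t$ have first column $k^{1/4}v_t$ and all other columns zero. Then $G(Z)\ge k\ge\kappa_n/2$.

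For a small constant $\gamma>0$, redefine $\mathcal A=\{\operatorname{av}\|X_t\|_F^4\le\gamma^4\kappa_n\}$. On this set,
$$G\le2\operatorname{av}\langle Y_t,M_t\rangle\le C\gamma^2\kappa_n.$$
Condition on the trajectories outside $S$, and let $B_t$ be $X_t$ with the rows in $S$ set to zero. If $B\notin\mathcal A$, the conditional posterior probability of $\mathcal A$ is zero.

Suppose instead that $B\in\mathcal A$, and consider the event that every row in $S$ stays within $1/n$ of the corresponding row of $Z_t$. By Lemma S.4(a) and independence of the nodes, its conditional prior probability is at least $\exp(-Cm^2\kappa_n\ell)$. On this event, $\|X_t-Z_t\|_F\le\|B_t\|_F+1$. Inequality (S.3) and Hölder's inequality with exponents $(2,4,4)$ then give $G\ge\kappa_n/2-C\gamma\kappa_n$. For small $\gamma$, it follows that
$$\Pi_\lambda(\mathcal A\mid B)\le\exp(-\lambda m\kappa_n/4+Cm^2\kappa_n\ell).$$
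This tends to zero uniformly in $B$ and in $\lambda\ge C_1m\ell$. Outside $\mathcal A$, (S.2) gives $\sqrt R\ge\gamma^2\sqrt{\kappa_n/d}-D$, which proves the second claim.

If $m\le\sqrt n/\ell$, the two ranges of $\lambda$ overlap because $\kappa_n=o(\ell)$. Since $R_0=o(\kappa_n)$, the last claim follows. ∎

For the modified loss in Section 5, $G$ is replaced by $\tilde G=G+\operatorname{av}\sum_i(\|x_{it}\|^4-\|x_{it}\|^2)$. It satisfies $G-\operatorname{av}\|X_t\|_F^2\le\tilde G\le2\operatorname{av}\langle Y_t,M_t\rangle$. The upper bounds above are unchanged, and the lower bounds lose $O(D)$ and $O(\sqrt{\kappa_n})$, respectively. The same proof therefore applies.

### B.2 Proof of Theorem 2

The assumptions imply $m\ge\sqrt n$. By Lemma S.2(a), we may assume that all degrees, and hence all $\|Y_t\|$ and $\|E_t\|$, are at most $C\ell$. Then $G\le C\ell^2$ everywhere by (S.1).

**Step 1: a lower bound on the normalizing constant.** We show that
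$$\log\mathcal Z_\lambda\ge\lambda m\{\Phi(k)-o_P(1)\}. \tag{S.5}$$
To do so, we construct trajectories that keep the signal eigenvalues above $\sqrt k$ and use the remaining dimensions for stars.

Let $J=\lceil\ell^3\rceil$. Partition time into the $J$ intervals on which $\lceil Jt/m\rceil$ is constant, and let $t^*$ be the first time in the interval containing $t$. Let $\Gamma_t$ project $\mathbb R^d$ onto the eigenvectors of $X_{0t^*}^\top X_{0t^*}$ with eigenvalue at least $\sqrt k$. Choose a smooth 1-periodic function $\chi$, with values in $[0,1]$ and $|\chi^{(r)}|\le CJ^r$, that vanishes within distance $1/J$ of the integers and equals one beyond distance $2/J$. Define
$$Z_t'=\chi(Jt/m)\,X_{0t^*}\Gamma_t .$$
Its rows satisfy the conditions of Lemma S.4(b) with $a=C\sqrt\rho\,J^{2r}$.

The matrix $Z_t'Z_t'^\top$ is deterministic, with entries bounded by $\rho$. Hence $\mathbb E_0\langle E_t,Z_t'Z_t'^\top\rangle^2\le CD^3/n$. Also, $\|P_t-P_{t^*}\|_F\le CD/J$, and $\chi(Jt/m)=1$ for all but a fraction $O(1/J)$ of the times. Since $D^2/J\to0$,
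$$G(Z')=\operatorname{av}\sum_h\theta_{ht^*}^2\,1\{\theta_{ht^*}^2\ge k\}+o_P(1).$$

If $k=0$, put $Z''=0$ and $S_0=\emptyset$. If $k\ge1$, let $S_0$ be the union of $2d$ fixed disjoint groups of $s_0=\lceil n^{k/(k+1)}\ell\rceil$ nodes, arranged in $d$ pairs. Independently, each node in the first group of a pair has at least $k$ neighbors in the second with probability at least $c(s_0/n)^k$. At a given time, the pair thus contains no star with $k$ leaves with probability at most $e^{-c\ell^2}$. Consequently, w.h.p. $S_0$ contains $d$ disjoint such stars at every time.

Let $v_{1t},\dots,v_{dt}$ be their star vectors. Let $e_{1t},\dots,e_{j_tt}$ be an orthonormal basis of $\ker\Gamma_t$, and set
$$Z_t''=k^{1/4}\sum_{h\le j_t}v_{ht}e_{ht}^\top .$$
Then $g_t(Z_t'')\ge j_tk$ and $Z_t'Z_t''^\top=0$. Moreover, $\langle Z_t'Z_t'^\top,Z_t''Z_t''^\top\rangle=O(\rho)$, because the second matrix has boundedly many nonzero entries. For $Z=Z'+Z''$, it follows that $G(Z)\ge\Phi(k)-o_P(1)$.

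Let $\mathcal B$ be the set on which every $x_{it}$ is within $\delta=n^{-1/2}\ell^{-2}$ of $z_{it}$. By (S.3), $G\ge G(Z)-C\ell^{-1/2}$ on $\mathcal B$. Applying Lemma S.4(a) inside $S_0$ and Lemma S.4(b) outside it gives
$$-\log\Pi(\mathcal B)\le C|S_0|m\ell+Cn\ell^{12r+5}=o(\lambda m).$$
This proves (S.5). In particular, for each fixed $\xi\in(0,1)$,
$$\Pi_\lambda\{G<\Phi(k)-\xi\}\to0\quad\text{in probability.} \tag{S.6}$$

**Step 2: few nodes are rough.** We use the standard principle that sets of very small prior mass have small posterior mass (Ghosal and van der Vaart, 2007). Put $\eta=\ell^{-9}$ and $s=\lceil\lambda\ell^{18r+3}\rceil$. Call node $i$ *rough* if $\|\Delta x_i\|>\eta\|x_i\|$, with norms taken over its whole trajectory. By Lemma S.5, the prior probability of at least $s$ rough nodes is at most
$$\{2n\exp(-cm\ell^{-18r})\}^s\le\exp(-c'\lambda m\ell^3).$$
Since $G\le C\ell^2$, (S.5) shows that the posterior probability of this event tends to zero. The choice of $K$ ensures that
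$$s\le2\ell^{-13}\min\{m,\ n^{(k+1)/(k+2)}\}. \tag{S.7}$$

**Step 3: every set of $s$ nodes has small components at most times.** Put $H=\lceil\ell^6\rceil$, and partition time into blocks of consecutive times with lengths between $H$ and $2H$. For each block $\mathcal T$, the matrix Bernstein inequality (Tropp, 2012) gives
$$\mathbb P_0\Big\{\Big\|\sum_{t\in\mathcal T}(Y_t-\mathbb E_0Y_t)\Big\|\ge y\Big\}\le2n\exp\Big(-\frac{y^2}{4HD+2y/3}\Big).$$
Taking $y=C\ell\sqrt H$ shows that, w.h.p.,
$$\Big\||\mathcal T|^{-1}\sum_{t\in\mathcal T}E_t\Big\|\le C\ell^{-2}\quad\text{for all blocks }\mathcal T. \tag{S.8}$$

Given a set $S$ of $s$ nodes, call $\mathcal T$ *good* if both of the following hold.

1. For every $t\in\mathcal T$, the subgraph of $Y_t$ induced by $S$ is a forest whose components have at most $k$ edges.
2. Every node has fewer than $2k+4$ edges to $S$, summed over $t\in\mathcal T$.

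Count trees on $k+2$ nodes, cycles, and sets of $2k+4$ edges at one node. By (S.7), the probability that a block is bad is at most
$$CH\{s^{k+2}\rho^{k+1}+(s\rho)^3\}+n(2Hs\rho)^{2k+4}\le C\ell^{-19}.$$
The blocks are independent, and there are at most $m/H$ of them. With $y=m/(H\ell^5)$, the probability of at least $y$ bad blocks is therefore at most $(C\ell^{-14})^y\le e^{-y}$. There are at most $e^{s\ell}$ choices of $S$, and $s\ell=o(y)$ by (S.7). Thus, w.h.p., *for every $S$ simultaneously*, bad blocks cover at most a fraction $2\ell^{-5}$ of the times.

**Step 4: a bound on the noise term.** Fix data satisfying the conclusions of Step 3. Take any $X_{1:m}$ with $G\ge\Phi(k)-\xi$ whose rough nodes lie in a set $S$ of size $s$. Let $I_S$ be the coordinate projection onto $S$. We claim that
$$\operatorname{av}\langle E_t,M_t\rangle\le\sqrt k\,\operatorname{av}\langle I_S,M_t\rangle+C\ell^{-1/2}. \tag{S.9}$$

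By (S.2), $\operatorname{av}\|X_t\|_F^4\le C\ell^2$. Write $A_t=I_SX_t$ and $B_t=X_t-A_t$, and let $\bar B_t$ be the mean of $B_u$ over the block containing $t$. The same fourth-moment bound holds for $A_t$, for $B_t$ and, by Jensen's inequality, for $\bar B_t$. No node outside $S$ is rough, so
$$\operatorname{av}\|B_t-\bar B_t\|_F^2\le\frac{4H^2}m\sum_{t\ge2}\|\Delta B_t\|_F^2\le4H^2\eta^2\operatorname{av}\|B_t\|_F^2\le C\ell^{-5}.$$
By (S.3), replacing $X_t$ with $A_t+\bar B_t$ changes the left side of (S.9) by at most $C\ell\cdot\ell^{1/2}\cdot\ell^{-5/2}=C/\ell$. It remains to bound the average of
$$\langle E_t,\bar B_t\bar B_t^\top\rangle+2\langle A_t,I_SE_t\bar B_t\rangle+\langle E_t,A_tA_t^\top\rangle. \tag{S.10}$$

The first term averages to at most $C/\ell$ by (S.8). By the Cauchy–Schwarz inequality, bad blocks contribute at most $C\ell\cdot\ell^{-5/2}\cdot\ell=C\ell^{-1/2}$ to the average of the other two terms.

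On a good block, stack the matrices $I_SY_t$ vertically. The row sums are at most $C\ell$ and the column sums are at most $2k+4$, so the squared operator norm is at most $C\ell$. Also, $\|I_SP_t\|\le D\sqrt{s/n}\le\ell^{-3}$. Hence
$$\operatorname{av}\,1\{t\text{ is in a good block}\}\,\|I_SE_t\bar B_t\|_F^2\le C(\ell/H+\ell^{-6})\operatorname{av}\|\bar B_t\|_F^2\le C\ell^{-4}.$$
Good blocks therefore contribute at most $C\ell^{-3/2}$ to the second term of (S.10).

Finally, a tree with at most $k$ edges has a symmetric spectrum whose squares sum to at most $2k$. Its largest eigenvalue is thus at most $\sqrt k$. Since $P_t$ is positive semidefinite, on good blocks the third term is at most $\sqrt k\|A_t\|_F^2=\sqrt k\langle I_S,M_t\rangle$. This proves (S.9).

**Step 5: conclusion.** Put $N_t=\sqrt kI_S$. By (S.9),
$$\operatorname{av}\{2\langle P_t+N_t,M_t\rangle-\|M_t\|_F^2\}\ge\Phi(k)-\xi-C\ell^{-1/2}.$$
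Setting the rows and columns of $P_t$ in $S$ to zero changes it by at most $2D\sqrt{s/n}$ in operator norm. It does not increase any ordered eigenvalue, and it makes the range orthogonal to that of $N_t$. Lemma S.3 therefore applies with $\kappa=k$ and $\zeta_t=3D\sqrt{s/n}$. By (S.7), $\xi'=\xi+o(1)$.

The trajectories considered in Step 4 have posterior mass tending to one, by (S.6) and Step 2. Choosing $\xi=\epsilon^2/6$ completes the proof. ∎

### B.3 Proof of Theorem 3

Let $\hat X$ be the ASE and $G_{\max}=G(\hat X)\ge0$. Write $\mathbb E_\lambda$ and $\hat{\mathbb E}$ for expectations under $\Pi_\lambda$ and $\hat\Pi$. We first prove that
$$\hat{\mathbb E}(G_{\max}-G)=O_P(D\log\ell). \tag{S.11}$$

By Lemma S.2(b), w.h.p. $\operatorname{av}\|Y_t\|^2\le\ell^2$. Also, $\|\hat X_t\|_F^2\le d\|Y_t\|$. The numbers $q_i=\operatorname{av}\|\hat x_{it}\|^2$ therefore sum to at most $d\ell$. Let $\mathcal B$ be the set on which every $x_{it}$ is within $n^{-1/2}\ell^{-2}$ of $\hat x_{it}$. By (S.3), $G\ge G_{\max}-1$ on $\mathcal B$. Lemma S.4(a), concavity of the logarithm, and $m\ge\ell$ give
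$$F:=-\log\Pi(\mathcal B)\le C\{nm\log(2+d\ell^5)+m\ell+n\ell\}\le Cnm\log\ell.$$
Nonnegativity of the Kullback–Leibler divergence gives $\log\mathcal Z_\lambda\le\lambda m\,\mathbb E_\lambda G$. Thus, for every $\lambda>0$,
$$\mathbb E_\lambda(G_{\max}-G)\le1+F/(\lambda m). \tag{S.12}$$
This proves (S.11) when $1/\lambda=O_P(\rho)$.

Under (3), $\lambda$ given $X$ is gamma with shape $a'=a_\lambda+n(n+1)m/4$ and rate $b_\lambda+\mathcal L$. The expectation $\hat{\mathbb E}\lambda^{-1}$ is finite because $a'>1$ and $\mathcal L\ge0$. By (S.12),
$$(a'-1)\hat{\mathbb E}\lambda^{-1}=b_\lambda+\hat{\mathbb E}\mathcal L\le b_\lambda+\sum_t\|Y_t\|_F^2+m+F\,\hat{\mathbb E}\lambda^{-1}.$$
Since $F=o(a')$ and $\sum_t\|Y_t\|_F^2=O_P(n^2m\rho)$, we obtain $\hat{\mathbb E}\lambda^{-1}=O_P(\rho)$. Averaging (S.12) over $\lambda$ proves (S.11) in this case too.

*Part (a).* Compressing $Y_t$ to the columns of $U_t$ gives $\mu_h(Y_t)\ge\theta_{ht}-\zeta_t^*$. Together with Lemma S.2(a), this yields, for every $\beta\in(0,1)$,
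$$\mathbb E_0\{\max(\theta_{ht}^2,\kappa_n)-\mu_h(Y_t)_+^2\}_+\le(1-\beta)\kappa_n+\kappa_n/n+2D\,\mathbb E_0\zeta_t^*.$$
Hence $G_{\max}\ge\Phi(\kappa_n)-o_P(v_n)$. Moreover, $D\log\ell\le v_n\log\ell/\sqrt{\kappa_n}=o(v_n)$. By (S.11) and Markov's inequality, $\hat\Pi\{G\ge\Phi(\kappa_n)-\xi v_n\}\to1$ in probability for every $\xi>0$.

Put $Q_t=I-U_tU_t^\top$. Then $\|E_t-Q_tE_tQ_t\|\le2\|E_tU_t\|_F$, and $Q_tE_tQ_t$ has range orthogonal to that of $P_t$. Lemma S.3 therefore applies with $N_t=E_t$, $\kappa=\kappa_n$ and $\zeta_t=\zeta_t^*$. By Lemma S.2(b), $\xi'=\xi v_n+o_P(v_n)$. Taking $\xi=\epsilon^2/6$ proves (a), both for posterior draws and for $\hat X$.

*Part (b).* Call $t$ *typical* if $\mu_d(Y_t)\ge3\sqrt{\kappa_n}/4$. By Lemma S.2(a), the fraction of other times is $O_P(1/n)$. Let $W_t$ project onto the eigenvectors of $Y_t$ with eigenvalue above $\sqrt{\kappa_n}/2$. At a typical time, adding $\sqrt{\kappa_n}(I-W_t)/4$ to $Y_t$ leaves its $d$ largest eigenvalues unchanged. By (S.1),
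$$\tfrac12\sqrt{\kappa_n}\,\|(I-W_t)X_t\|_F^2\le g_t(\hat X_t)-g_t(X_t).$$
Also, $\|W_tX_{0t}\|_F^2\le4\|Y_tX_{0t}\|_F^2/\kappa_n$. Splitting $X_{0t}^\top X_t$ along $W_t$ gives
$$\langle P_t,M_t\rangle\le\frac{4D}{\sqrt{\kappa_n}}\{g_t(\hat X_t)-g_t(X_t)\}+\frac8{\kappa_n}\|Y_tX_{0t}\|_F^2\|X_t\|_F^2.$$
At the other times, we use $\langle P_t,M_t\rangle\le D\|X_t\|_F^2$.

The quantity $\|Y_tX_{0t}\|_F^2$ is at most $\rho$ times the sum of the squared degrees, so $\mathbb E_0\|Y_tX_{0t}\|_F^4\le CD^6$. Further, (S.2), (S.11) and Lemma S.2(b) give $\hat{\mathbb E}\operatorname{av}\|X_t\|_F^4=O_P(\kappa_n)$. By the Cauchy–Schwarz inequality,
$$\hat{\mathbb E}\operatorname{av}\langle P_t,M_t\rangle=O_P\Big(\frac{D^2\log\ell+D^3}{\sqrt{\kappa_n}}+D\sqrt{\kappa_n/n}\Big)=o_P(D^2).$$
Expanding $\|\hat P_t-P_t\|_F^2$ gives the final assertion. ∎

### B.4 Proof of Corollary 1

Theorem 1 gives inconsistency if $b<1-a$ or $b>a$, and Theorem 3 gives it if $b>1$. Otherwise, Theorem 2 applies with $k=\max\{0,\lfloor b/(1-b)\rfloor\}$. If $k<k^*$, then $k=0$ or $k<\theta^2$, so $\Psi\{(1+\epsilon)k\}=0$ for small $\epsilon$ and large $n$. If $k\ge k^*$, the Lipschitz bound on $P_t$ shows that, for small $\epsilon$, $\theta_{dt}^2<(1-\epsilon)k$ at a fraction of times bounded away from zero. Hence $\Psi\{(1-\epsilon)k\}$ is bounded away from zero. Finally, $k<k^*$ is equivalent to $b<k^*/(k^*+1)$. ∎

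### B.5 Proof of Theorem 4

The assumptions give $m\ge\ell^{2K}$, which suffices for the choices of $J$, $H$ and $\eta$ in Section B.2. Step 1 there holds with $k=0$, using Lemma S.4(b) with $p=n$. Lemma S.5 with $p=n$ shows that the whole array satisfies $\|\Delta X\|\le\eta\|X\|$ outside a set of prior mass at most
$$2\exp(-cnm\ell^{-18r})\le2\exp(-c\lambda m\ell^{16}).$$
As in Step 2, this set has vanishing posterior mass.

Now apply Step 4 with $S=\emptyset$. Only the first term of (S.10) remains, so the argument needs only (S.8) and the roughness bound just obtained. It gives $\operatorname{av}\langle E_t,M_t\rangle\le C/\ell$. Since $\Phi(0)=R_0$, on the event $G\ge\Phi(0)-\xi$ we have
$$R=R_0-G+2\operatorname{av}\langle E_t,M_t\rangle\le\xi+C/\ell.$$
By (S.6), this proves consistency.

The proof of Theorem 3 uses the form of the prior only through the bound on $F$. Lemma S.4(a) with $p=n$ gives the same bound under the shared prior. ∎
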